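\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\ls}{\lesssim}
\newcommand{\op}{\mathrm{op}}
\newcommand{\AL}{\mathtt{AL}}
\newcommand{\SB}{\mathtt{SB}}
\newcommand{\EL}{\mathsf{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

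\title{Semiparametric Efficiency without Asymptotic Linearity:\\ Convolution and Exact Minimax Theorems for\\ Small Bandwidth Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small bandwidth asymptotics gives valid inference for kernel-based two-step estimators that are not asymptotically linear. Classical theory cannot say whether such inference is efficient. This paper develops an efficiency theory that can. We study quadratic functionals of a density and of density-weighted regression functions over Sobolev balls, at and below the smoothness needed for root-$n$ estimation. Mixtures of local alternatives converge to a Gaussian experiment indexed by a field of spectral density matrices, and the scores of this experiment are the linear and quadratic terms of the Hoeffding decomposition. We deduce a convolution theorem, in which the small bandwidth variance is the information bound, and the exact local asymptotic minimax risk over all estimators. For the density-weighted average derivative, the bound for confidence intervals is explicit. It is attained, with unknown design density and heteroskedasticity, by the Powell--Stock--Stoker estimator with a particular kernel, a bias allowance, and the small bandwidth standard error. With the conventional standard error, the same construction is strictly inefficient for every kernel.
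\end{abstract}

\section{Introduction}

The large sample theory of a semiparametric estimator usually has two parts. A distributional approximation justifies inference, and an efficiency bound shows that no other procedure does better \citep{BKRW}. Both parts rest on asymptotic linearity. For the density-weighted average derivative (DWAD) estimator of \citet{PSS}, the first part has been freed from that requirement. \citet{CCJ} proved asymptotic normality for bandwidths so small that the quadratic term of the Hoeffding decomposition matters to first order, and they supplied a matching standard error. \citet{CFJM} then showed, by Edgeworth expansions, that this standard error improves on the conventional one even when the estimator is asymptotically linear.

Those results compare two ways of using one estimator. They do not compare small bandwidth inference with everything else that could be done with the data. Judged by the classical bound it is inefficient, since asymptotic linearity is necessary for attaining that bound, as \citet[Section 3.1]{CFJM} point out. On this view, the variance of the quadratic term is a price paid for robustness. But when smoothness is low relative to the dimension, the classical bound cannot be attained uniformly by any procedure. The question is then what replaces it, and whether small bandwidth inference attains the replacement.

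This paper answers both questions. We work with a class of quadratic functionals of a vector-valued first step. It contains the DWAD, density-weighted conditional covariances, and integrated squared density derivatives. We cover the smoothness threshold, where the linear and quadratic terms have the same order, and the range below it, where the quadratic term dominates. There are four results.

Theorem \ref{thm:LAN} identifies the limit experiment. Besides the usual least favorable direction, its parameter contains a positive semidefinite matrix for each location and frequency, which describes oscillations of the first step that are too fine to be estimated individually. Theorem \ref{thm:conv} is a convolution theorem with the small bandwidth variance as the bound. Theorem \ref{thm:LAM} shows that the local asymptotic minimax risk over all estimators equals the minimax risk of the limit experiment, so that this experiment omits no relevant alternatives. Theorem \ref{thm:CI} solves the confidence interval problem for the DWAD explicitly, and gives one feasible, uniformly valid interval that attains the bound at every interior point of the model. This interval uses the estimator of \citet{PSS} and the standard error of \citet{CCJ}. In particular, nothing can be gained from a bandwidth that varies with location, from weighting for heteroskedasticity, or from U-statistics of higher order.

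Optimal \emph{rates} in this range are due to \citet{BR}, \citet{BM}, and \citet{RTLV}, and \citet{RLTV} proved asymptotic normality of rate-optimal quadratic estimators. The closest work on \emph{constants} concerns a single unknown function observed in noise of known structure. \citet{DN} found the minimax estimator among quadratic ones in the Gaussian sequence model, by treating squared coefficients as the parameters of a linear problem. That idea is behind our limit experiment. \citet{BuM} obtained upper bounds for inverse problems and conjectured their sharpness. \citet{Kl} found sharp constants for adaptive estimation, where the rate has an extra logarithm. Gaussian limits of mixture likelihood ratios are the basis of sharp signal detection \citep{Er,IS}. In regression with uniform design, \citet{CD} obtained exact constants for testing that a nonnegative quadratic functional vanishes, but only rates for indefinite functionals. The DWAD is indefinite, and here both the design and the noise are unknown. Results on second-order efficiency \citep{DGT,HTH} have a different aim: they refine a classical bound that is attained to first order.

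Several of our tools are borrowed. The local parameter is a version of the microlocal defect measures of \citet{Ta} and \citet{Ge}. We obtain the likelihood expansion by matching second moments, in the manner of \citet{Ja}. The passage from a least favorable pair to an optimal bias-aware interval follows \citet{Do} and \citet{AK}, who treat linear functionals in Gaussian models.

Section \ref{sec:setup} gives the setup. Section \ref{sec:dist} states the uniform versions of small bandwidth distribution theory that we need. Section \ref{sec:eff} contains the main results, and Section \ref{sec:concl} concludes. Appendix \ref{app:U} proves a general likelihood expansion in terms of second-order U-statistics, and the remaining appendices contain the other proofs.

\section{Setup and Assumptions}\label{sec:setup}

We observe $n$ independent copies of $Z=(W',X')'\sim P$. The vector $X\in\R^d$ has Lebesgue density $f$, and $W\in\R^p$ has first coordinate equal to one. The first step and its noise level are
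\[
\gamma(x):=f(x)\E[W|X=x],\qquad \Omega(x):=f(x)\E[WW'|X=x].
\]
Let $\F a(\omega):=\int e^{-\ii\omega'x}a(x)\dd x$, let $\nu$ be Lebesgue measure divided by $(2\pi)^d$, and write $N(\D)a:=\F^{-1}[N\F a]$ for a Fourier multiplier $N$. The Euclidean norm of a vector or matrix is $\|\cdot\|$, a star denotes the conjugate transpose, and $|a|_r^2:=\int\|\omega\|^{2r}\|\F a\|^2\dd\nu$. The parameter of interest is
\[
\theta(P):=\int\gamma'M(\D)\gamma\dd x=\int(\F\gamma)^*M\,\F\gamma\dd\nu .
\]
Its influence function is $\psi(Z):=2[W'M(\D)\gamma(X)-\theta(P)]$, with variance $\sigma^2(P)$.

\begin{assumption}\label{A:model}
\leavevmode
\begin{enumerate}[(a)]
\item $M$ is a continuous Hermitian $p\times p$ matrix function on $\R^d\setminus\{0\}$, positively homogeneous of degree $m\ge0$, with $M(-\omega)=\overline{M(\omega)}$.
\item The model $\cP$ consists of all $P$ with
\[
|\gamma_j|_s\le A_j\ \ (1\le j\le p),\qquad \operatorname*{ess\,sup}_x f(x)\E[\|W\|^4|X=x]\le C_0,\qquad \E\|W\|^4\le C_0,
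\]
where $A_j$ and $C_0$ are given constants and $m<s\le m+d/4$.
\end{enumerate}
\end{assumption}

The leading example is the DWAD in the direction of a unit vector $\vv$. Take $W=(1,Y)'$, so that $\gamma=(f,e)'$ with $e=fg$ and $g(x)=\E[Y|X=x]$. Under the usual regularity conditions, $\E[f(X)\partial_\vv g(X)]=\int(f\partial_\vv e-e\partial_\vv f)$. We take the right side as the definition. It corresponds to
\begin{equation}\label{eq:DWAD}
M(\omega)=\ii(\vv'\omega)J,\qquad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad m=1 .
\end{equation}
Other examples are $\int f^2$ and $\int\|\nabla f\|^2$, with $p=1$, and $\E[f(X)\mathrm{Cov}(Y_1,Y_2|X)]=\int(\gamma_1\gamma_4-\gamma_2\gamma_3)$, with $W=(1,Y_1,Y_2,Y_1Y_2)'$.

Efficiency is assessed near a fixed law $P_0$, with associated $\gamma_0$, $\Omega_0$, and $\sigma^2:=\sigma^2(P_0)$.

\begin{assumption}\label{A:base}
$P_0$ satisfies the three inequalities displayed in Assumption \ref{A:model}(b) strictly. There is an open set $O$ with $P_0[X\in O]=1$ on which $\Omega_0$ is continuous and positive definite.
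\end{assumption}

We write $a_j:=(A_j^2-|\gamma_{0,j}|_s^2)^{1/2}>0$ for the part of the smoothness bound that $P_0$ leaves unused. A \emph{local sequence} is any sequence $P_n\in\cP$ converging to $P_0$ in total variation, however slowly.

It is convenient to describe a kernel $K$ by its Fourier transform $k$. The kernel estimator with bandwidth $h$ is
\begin{equation}\label{eq:est}
\widehat\theta:=\binom n2^{-1}\sum_{i<j}U_{ij},\qquad U_{ij}:=h^{-d-m}W_i'H\Big(\frac{X_i-X_j}{h}\Big)W_j,\qquad H:=\F^{-1}[kM].
\end{equation}
Under \eqref{eq:DWAD}, $U_{ij}=-h^{-d-1}\partial_\vv K((X_i-X_j)/h)(Y_i-Y_j)$, so $\widehat\theta$ is the estimator of \citet{PSS}.

\begin{assumption}\label{A:kernel}
$k$ is real and even; $k$ and $kM$ are bounded; $H$ is bounded and square integrable; and $k(h\omega)\to1$ as $h\downarrow0$ for almost every $\omega$.
\end{assumption}

For the DWAD, every kernel allowed by \citet[Assumption 2]{CFJM} qualifies.

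\section{Uniform Distribution Theory}\label{sec:dist}

The two lemmas of this section adapt results of \citet{CCJ} to sequences of laws in $\cP$. They are proved in Appendix \ref{app:aux}.

\subsection{Distributional Approximation}

The mean of $\widehat\theta$ is $\theta_k(P):=\int k(h\omega)(\F\gamma)^*M\F\gamma\dd\nu$. For a suitable kernel the bias is $O(h^{2s-m})$ on $\cP$. The linear and quadratic Hoeffding terms are of order $n^{-1/2}$ and $n^{-1}h^{-d/2-m}$. The bias and the quadratic term balance at the bandwidth $h_n$, where both have order $\epsilon_n$:
\[
h_n:=n^{-2/(4s+d)},\qquad \epsilon_n:=h_n^{2s-m}.
\]
If $s>m+d/4$, then $\epsilon_n=o(n^{-1/2})$ and classical theory applies, which is why Assumption \ref{A:model} omits that case. At $s=m+d/4$ we have $\epsilon_n=n^{-1/2}$, and we set $\bar\sigma:=\sigma$. For smaller $s$ we have $\sqrt n\epsilon_n\to\infty$, and we set $\bar\sigma:=0$. For the DWAD, these two cases are $nh_n^{d+2}=1$ and $nh_n^{d+2}\to0$. A constant multiple of $h_n$ can be absorbed into $k$.

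\begin{lem}\label{lem:CLT}
Let Assumptions \ref{A:model}--\ref{A:kernel} hold and $h=h_n$. Along every local sequence,
\[
\frac{\widehat\theta-\theta_k(P_n)}{\epsilon_n}\rightsquigarrow\cN(0,V_k),\qquad V_k:=\bar\sigma^2+2\iint k^2\tr(M\Omega_0M\Omega_0)\dd x\dd\nu .
\]
\end{lem}

\subsection{Variance Estimation}

For the DWAD, define
\[
\varkappa(P):=\int\det\Omega\dd x=\E[\V(Y|X)f(X)],\qquad c_k:=\int k^2(\vv'\omega)^2\dd\nu,
\]
and $\varkappa:=\varkappa(P_0)$. Then $V_k=\bar\sigma^2+4\varkappa c_k$, which is the small bandwidth variance of \citet{CCJ}. The conventional and small bandwidth variance estimators are
\[
\widehat V_\AL:=\frac4{n^2}\sum_i\Big(\frac1{n-1}\sum_{j\ne i}U_{ij}-\widehat\theta\Big)^2,\qquad
\widehat V_\SB:=\widehat V_\AL-\binom n2^{-1}h^{-d-2}\widehat\Delta,
\]
where $\widehat\Delta:=h^{d+2}\binom n2^{-1}\sum_{i<j}U_{ij}^2$. For $c>0$, let $\cP_c:=\{P\in\cP:\sigma^2(P)\ge c,\ \varkappa(P)\ge c\}$.

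\begin{lem}\label{lem:var}
Consider the DWAD under Assumptions \ref{A:model} and \ref{A:kernel}. Let $P_n\in\cP_c$, $h\to0$, and $n^2h^d\to\infty$. Then
\[
\V[\widehat\theta]=(1+o(1))\Big[\frac{\sigma^2(P_n)}{n}+\frac{4c_k\varkappa(P_n)}{n^2h^{d+2}}\Big],\qquad
\frac{\widehat\theta-\E[\widehat\theta]}{\V[\widehat\theta]^{1/2}}\rightsquigarrow\cN(0,1),
\]
and, in probability, $\widehat V_\SB/\V[\widehat\theta]\to1$ and $\widehat\Delta-2c_k\varkappa(P_n)\to0$. The same holds if $k$ is reset to one on a ball around the origin whose radius tends to zero.
\end{lem}

\section{Efficiency Theory}\label{sec:eff}

\subsection{The Limit Experiment}

Let $\mathcal H$ be the real Hilbert space of pairs $t=(\tau,\Gamma)$, where $\tau\in\R$ and $\Gamma$ is a Hermitian matrix function on $O\times\R^d$ with $\Gamma(x,-\omega)=\overline{\Gamma(x,\omega)}$, under the inner product
\[
\langle t,\tilde t\rangle:=\tau\tilde\tau+\frac12\iint\tr\big(\Omega_0^{-1}\Gamma\,\Omega_0^{-1}\tilde\Gamma\big)\dd x\dd\nu .
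\]
Let $\G$ be a centered Gaussian process on $\mathcal H$ with this covariance. The limit experiment is the Gaussian shift with likelihood ratios $\exp(\G(t)-\|t\|^2/2)$. Its parameter set and target are
\begin{align*}
\cT&:=\Big\{(\tau,\Gamma)\in\mathcal H:\ \Gamma\succeq0,\ \iint\|\omega\|^{2s}\Gamma_{jj}\dd x\dd\nu\le a_j^2\ \text{ for all }j\Big\},\\
\Psi(t)&:=\bar\sigma\tau+\iint\tr(M\Gamma)\dd x\dd\nu .
\end{align*}
The last integral converges on $\|\omega\|\le1$ by the Cauchy--Schwarz inequality, and elsewhere by the constraint.

The scalar $\tau$ indexes the classical least favorable submodel. The matrix $\Gamma(x,\cdot)$ is the spectral density, near $x$, of a random perturbation of $\gamma$ with amplitude $h_n^s$ and wavelength of order $h_n$. To a kernel $k$ we attach the direction
\[
t_k:=(\bar\sigma,\ 2k\,\Omega_0M\Omega_0),\qquad\text{for which}\qquad \|t_k\|^2=V_k,\quad \langle t_k,t\rangle=\bar\sigma\tau+\iint k\tr(M\Gamma)\dd x\dd\nu .
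\]

\begin{thm}[Local Asymptotic Normality]\label{thm:LAN}
Let Assumptions \ref{A:model}--\ref{A:kernel} hold, $h=h_n$, and let $\cT_0\subset\cT$ be countable. There are finitely supported probability measures $\pi_{n,t}$ on $\cP$, $t\in\cT_0$, with the following properties.
\begin{enumerate}[(a)]
\item For each $t$, uniformly over $P$ in the support of $\pi_{n,t}$,
\[
\Big\|\frac{\mathrm dP}{\mathrm dP_0}-1\Big\|_\infty\to0,\qquad
\frac{\theta(P)-\theta(P_0)}{\epsilon_n}\to\Psi(t),\qquad
\frac{\theta_k(P)-\theta_k(P_0)}{\epsilon_n}\to\langle t_k,t\rangle .
\]
\item Let $\Lambda_n(t):=\int(\mathrm dP^n/\mathrm dP_0^n)\,\pi_{n,t}(\mathrm dP)$. Under $P_0$, the finite-dimensional distributions of $\log\Lambda_n(t)$ converge to those of $\G(t)-\|t\|^2/2$.
\end{enumerate}
\end{thm}

In the proof, the sample version of $\G(t)$ is a sample average plus a degenerate U-statistic with bandwidth $h_n$. The quadratic term retained by small bandwidth asymptotics is therefore a score, in the same sense as the linear term.

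\subsection{Efficiency Bounds for Estimation}

Estimators $T_n$ may be randomized. The first consequence of Theorem \ref{thm:LAN} is that the variance of the quadratic term cannot be reduced without changing the bias.

\begin{thm}[Convolution]\label{thm:conv}
Let Assumptions \ref{A:model}--\ref{A:kernel} hold and $h=h_n$. If $(T_n-\theta_k(P_n))/\epsilon_n$ has the same limit law $\mathcal L$ along every local sequence, then $\mathcal L=\cN(0,V_k)*\mathcal L'$ for some probability law $\mathcal L'$.
\end{thm}

By Lemma \ref{lem:CLT}, $\widehat\theta$ attains this bound. The next theorem concerns $\theta$ itself and places no restriction on the estimator. Let $\ell\ge0$ be a continuous loss function with finite limits at $\pm\infty$, and allow estimates in $[-\infty,\infty]$. Let $\mathsf R(\ell)$ be the minimax risk for estimating $\Psi(t)$ over $t\in\cT$ in the limit experiment. Let $\cP(\delta)$ be the set of $P\in\cP$ within total variation distance $\delta$ of $P_0$.

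\begin{thm}[Exact Local Minimax Risk]\label{thm:LAM}
Under Assumptions \ref{A:model} and \ref{A:base},
\[
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\cP(\delta)}\E_P\,\ell\Big(\frac{T_n-\theta(P)}{\epsilon_n}\Big)=\mathsf R(\ell),
\]
and the same holds with $\limsup$ in place of $\liminf$.
\end{thm}

The bound depends on $P_0$ through $\bar\sigma$, the function $\Omega_0$, and the numbers $a_j$. The limit problem is to estimate a linear functional over a convex set in Gaussian noise, which is the setting of \citet{Do}. In that setting minimax risks rarely have a closed form, but optimal one-sided confidence intervals can be found exactly.

\subsection{Efficient Confidence Intervals for the DWAD}\label{sec:CI}

Consider the DWAD. Fix $0<\alpha<\beta<1$, write $z_q:=\Phi^{-1}(q)$ for standard normal quantiles, and set $z:=z_{1-\alpha}+z_\beta>0$. An interval $[\widehat c_n,\infty)$ is \emph{honest} if
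\[
\limsup_{n\to\infty}\sup_{P\in\cP_c}P^n[\widehat c_n>\theta(P)]\le\alpha\qquad\text{for every }c>0 .
\]
It has \emph{local level} $\alpha$ if $\limsup_nP_n^n[\widehat c_n>\theta(P_n)]\le\alpha$ along every local sequence. When $\sigma>0$, honesty implies local level $\alpha$. As in \citet{AK}, we judge an interval by a quantile of its excess length:
\[
\EL_\beta(\widehat c):=\sup_{\text{local sequences}}\ \limsup_{n\to\infty}\ \Big\{\beta\text{-quantile under $P_n$ of }\ \frac{\theta(P_n)-\widehat c_n}{\epsilon_n}\Big\}.
\]

The efficient kernel and the bound are
\begin{equation}\label{eq:bound}
k_\star(\omega):=\Big(1-\frac{\|\omega\|^{2s}}{|\vv'\omega|}\Big)_+,\qquad
\EL^\star(z):=\min_{\lambda>0}\Big\{4a_1a_2\lambda^{2s-1}+z\sqrt{\bar\sigma^2+4\varkappa c_\star\lambda^{-d-2}}\Big\},
\end{equation}
where $c_\star:=c_{k_\star}=\int(|\vv'\omega|-\|\omega\|^{2s})_+^2\dd\nu$. The kernel has the same Pinsker form as the weights of \citet{DN} and \citet{CD}. The feasible interval is built in three steps.

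\begin{enumerate}[1.]
\item Set aside $n_1:=\lceil\sqrt n\rceil$ observations. On this pilot sample, with kernel $k_\star$ and bandwidth $1/\log n$, compute $\widehat\sigma^2:=n_1\widehat V_\AL$ and $\widehat\varkappa:=\widehat\Delta/(2c_\star)$. Also compute, for $j=1,2$,
\[
\widehat a_j^2:=\Big(A_j^2-\int_{\|\omega\|\le\log n}\|\omega\|^{2s}\Big|\frac1{n_1}\sum_{i\le n_1}W_{i,j}e^{-\ii\omega'X_i}\Big|^2\dd\nu\Big)_++\frac1{\log n}.
\]
\item Let $\widehat\lambda$ minimize the criterion in \eqref{eq:bound} over $[1/\log n,\log n]$, with $(a_j,\bar\sigma^2,\varkappa)$ replaced by $(\widehat a_j,\widehat\sigma^2/(n\epsilon_n^2),\widehat\varkappa)$. Set $\widehat h:=\widehat\lambda h_n$.
\item On the remaining observations, compute $\widehat\theta$ and $\widehat V_\SB$ with bandwidth $\widehat h$ and with the kernel $k_\star$ reset to one on $\|\omega\|\le\widehat h\log n$. Report
\[
\widehat c_\SB:=\widehat\theta-2\widehat a_1\widehat a_2\widehat h^{2s-1}-z_{1-\alpha}(\widehat V_\SB)_+^{1/2}.
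\]
\end{enumerate}

\begin{thm}[Efficient Inference]\label{thm:CI}
Consider the DWAD under Assumption \ref{A:model}. The interval $[\widehat c_\SB,\infty)$ is honest. At every $P_0$ that satisfies Assumption \ref{A:base} and has $\sigma>0$:
\begin{enumerate}[(a)]
\item every interval with local level $\alpha$ has $\EL_\beta(\widehat c)\ge\EL^\star(z)$;
\item $\EL_\beta(\widehat c_\SB)=\EL^\star(z)$.
\end{enumerate}
\end{thm}

One translation-invariant kernel suffices, although the noise level $\Omega_0(x)$ varies with $x$, because
\begin{equation}\label{eq:sympl}
\Omega J\Omega=(\det\Omega)J\qquad\text{for every symmetric $2\times2$ matrix }\Omega .
\end{equation}
The design density and the heteroskedasticity thus enter the direction $t_k$ only through a scalar factor. They determine where the least favorable oscillations are placed, but not their shape.

\subsection{Discussion}

At $s=1+d/4$ the optimal rate is $n^{-1/2}$, but $\EL^\star(z)>z\sigma$. Hence no estimator satisfies $\sqrt n(T_n-\theta(P_n))\rightsquigarrow\cN(0,\sigma^2)$ along all local sequences. The efficient interval uses a bandwidth at which the quadratic term is of first order.

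Theorem \ref{thm:CI} also ranks the two standard errors compared by \citet{CFJM}, now against all procedures.

\begin{coro}\label{coro:AL}
In the setting of Theorem \ref{thm:CI}, let $\alpha<1/2$, let $k$ satisfy Assumption \ref{A:kernel}, and let $h=h_n$. Let $b_n$ be constants with $\theta_k(P_n)-\theta(P_n)\le b_n+o(\epsilon_n)$ along every local sequence. Then, with $\varrho:=(2-\bar\sigma^2/V_k)^{1/2}>1$,
\[
\EL_\beta\big(\widehat\theta-b_n-z_{1-\alpha}\widehat V_\AL^{1/2}\big)\ \ge\ \EL^\star(\varrho z_{1-\alpha}+z_\beta)\ >\ \EL^\star(z).
\]
\end{coro}

\begin{proof}
By Lemma \ref{lem:var}, $\widehat V_\AL/\epsilon_n^2\to\varrho^2V_k$ in probability along local sequences. By Lemma \ref{lem:CLT}, the interval has local level $1-\Phi(\varrho z_{1-\alpha})$. Apply Theorem \ref{thm:CI}(a) at that level, and note that $\EL^\star$ is strictly increasing.
\end{proof}

Below the threshold, $\EL^\star(z)$ is proportional to $z^{(4s-2)/(4s+d)}$. The conventional standard error then inflates the median excess length by a factor of at least $2^{(2s-1)/(4s+d)}$.

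Equal-tailed two-sided intervals are covered as well. Suppose that, along all local sequences, each endpoint errs with probability at most $\alpha/2+o(1)$ and the length is at most $l\epsilon_n$ with probability tending to one. Then $l\ge\EL_\beta$ for the lower endpoint and every $\beta<1-\alpha/2$, so $l\ge\EL^\star(2z_{1-\alpha/2})$. The interval with endpoints $\widehat\theta\pm[2\widehat a_1\widehat a_2\widehat h^{2s-1}+z_{1-\alpha/2}(\widehat V_\SB)_+^{1/2}]$, tuned with $z=2z_{1-\alpha/2}$, attains this length by \eqref{eq:crit} below.

Three limitations should be noted. The feasible interval uses $s$ and the $A_j$, on which the bound itself depends. All coordinates of $\gamma$ are given the same smoothness. Finally, the estimators that approach $\mathsf R(\ell)$ in Theorem \ref{thm:LAM} depend on $P_0$ and $\ell$; we construct a single procedure that is efficient at all $P_0$ only in Theorem \ref{thm:CI}.

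\section{Conclusion}\label{sec:concl}

Efficiency theory extends beyond asymptotic linearity once the tangent space is enlarged by the spectral densities of fine oscillations of the first step. In the enlarged experiment, the small bandwidth variance is an information bound. For the DWAD, small bandwidth inference with the right kernel and a bias allowance is exactly optimal. It would be useful to extend the theory to nonlinear two-step functionals. The experiment of Theorem \ref{thm:LAN} does not depend on the functional, but attaining the resulting bounds would require control of cubic and higher terms.

\appendix
\numberwithin{lem}{section}
\numberwithin{thm}{section}

\section{Second-Order U-Statistics as Scores}\label{app:U}

We write $a\ls b$ if $a\le Cb$ with $C$ not depending on $n$ or $P$, and we often drop the index $n$.

\subsection{General Results}

In this subsection the sample space is arbitrary. For a law $P$ and a symmetric function $q(z_1,z_2)$, let $\|q\|_r$ be the norm in $L^r(P\times P)$. We also regard $q$ as an integral operator on $L^2(P)$, with norm $\|q\|_\op$. Set $\|q\|_{2,4}^4:=\E[(\E[q(Z_1,Z_2)^2|Z_1])^2]$, and let $q^\circ$ be the degenerate Hoeffding projection of $q$. Call a sequence $q=q_n$ \emph{diffuse} under $P_n$ if
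\[
n\|q\|_2=O(1)\qquad\text{and}\qquad n\|q\|_\op+n^{1/2}\|q\|_4+n^{3/4}\|q\|_{2,4}\to0 .
\]
The following is a variant of the central limit theorem of \citet{Ha}.

\begin{lem}\label{lem:U}
Let $q$ be diffuse under $P_n$. Let $l=l_n$ have mean zero, with $n\E|l(Z)|^r\to0$ for some $r>2$. If $n\|l\|_2^2+n^2\|q\|_2^2/2\to V$, then $\sum_il(Z_i)+\sum_{i<j}q^\circ(Z_i,Z_j)\rightsquigarrow\cN(0,V)$.
\end{lem}

\begin{proof}
Each of the four norms of $q^\circ$ is at most four times that of $q$, and $0\le\|q\|_2^2-\|q^\circ\|_2^2\le2\|q\|_\op^2$. So we may assume $q=q^\circ$. The statistic is a martingale with increments $l(Z_j)+\sum_{i<j}q(Z_i,Z_j)$. The Lindeberg condition holds because $n\E|l|^r\to0$ and
\[
\sum_j\E\Big[\Big(\sum_{i<j}q(Z_i,Z_j)\Big)^4\Big]\le n^2\|q\|_4^4+3n^3\|q\|_{2,4}^4\to0 .
\]
With $q_2(z,\tilde z):=\E[q(z,Z)q(\tilde z,Z)]$, the conditional variances sum to
\[
n\|l\|_2^2+2\sum_i(n-i)(ql)(Z_i)+\sum_i(n-i)q_2(Z_i,Z_i)+2\sum_{i<j}(n-j)q_2(Z_i,Z_j).
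\]
The mean of this expression tends to $V$. The standard deviations of the three sums are of order at most $n^{3/2}\|q\|_\op\|l\|_2$, $n^{3/2}\|q\|_{2,4}^2$, and $n^2\|q\|_\op\|q\|_2$, all of which vanish. The martingale central limit theorem completes the proof.
\end{proof}

\begin{thm}\label{thm:mix}
Let $u_0,u_1,\dots,u_N$, which like $N$ may depend on $n$, have mean zero under $P_0$ and satisfy $\|\sum_{j\ge0}|u_j|\|_\infty\to0$. Suppose that $q(z_1,z_2):=\sum_{j\ge1}u_j(z_1)u_j(z_2)$ is diffuse under $P_0$, and that $n\|u_0\|_2^2+n^2\|q\|_2^2/2\to V$. For $\xi\in\{-1,1\}^N$, put $u_\xi:=u_0+\sum_{j\ge1}\xi_ju_j$. Then, under $P_0$,
\[
\Lambda_n:=2^{-N}\sum_\xi\prod_{i\le n}(1+u_\xi(Z_i))=\exp(S_n-V/2)+o_P(1),\qquad S_n:=\sum_iu_0(Z_i)+\sum_{i<j}q(Z_i,Z_j).
\]
\end{thm}

\begin{proof}
We find the law of $S_n$ under the mixture, and then show that $S_n$ accounts for the whole second moment of $\Lambda_n$. Inner products are those of $L^2(P_0)$. Let $G:=(\langle u_i,u_j\rangle)_{i,j\ge1}$ and $c:=(\langle u_0,u_j\rangle)_{j\ge1}$. Then $\|G\|_\op=\|q\|_\op=o(1/n)$, $\|G\|=\|q\|_2=O(1/n)$, and $\|c\|^2=\langle u_0,qu_0\rangle=o(n^{-2})$.

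\emph{The law of $S_n$.} Under $P_0$, $S_n\rightsquigarrow\cN(0,V)$ by Lemma \ref{lem:U}. Under $\mathrm dP_\xi:=(1+u_\xi)\,\mathrm dP_0$, the mean of $S_n$ is
\[
n\langle u_0,u_\xi\rangle+\binom n2\langle u_\xi,qu_\xi\rangle=n\|u_0\|_2^2+nc'\xi+\binom n2\|c+G\xi\|^2 .
\]
For uniformly distributed $\xi$, $nc'\xi\to0$ in probability. Also, $n^2\|G\xi\|^2$ has mean $n^2\|G\|^2$ and variance at most $2n^4\|G\|_\op^2\|G\|^2\to0$. So there are sets of signs, with probability tending to one, on which the mean of $S_n$ tends to $V$ uniformly and both terms on the left side above are bounded.

Take any sequence of signs in these sets. In the Hoeffding decomposition under $P_\xi$, the kernel $q$ contributes the centered version of $(n-1)\sum_i(qu_\xi)(Z_i)$ to the linear term. Its variance is at most $2n^3\|qu_\xi\|_2^2\le2n^3\|q\|_\op\langle u_\xi,qu_\xi\rangle\to0$. Since $\|u_\xi\|_\infty\to0$, Lemma \ref{lem:U} applies under $P_\xi$ to the remaining terms, with the same $V$. Hence $S_n\rightsquigarrow\cN(V,V)$ under the mixture.

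\emph{The second moment.} For independent uniform signs $\xi$ and $\tilde\xi$, we have $1+\langle u_\xi,u_{\tilde\xi}\rangle\ge0$, so
\[
\E_{P_0}[\Lambda_n^2]=\E(1+\langle u_\xi,u_{\tilde\xi}\rangle)^n\le\E\exp\big(n\|u_0\|_2^2+nc'(\xi+\tilde\xi)+n\xi'G\tilde\xi\big).
\]
The exponent is affine in each sign vector, and $\cosh x\le e^{x^2/2}$. Replacing each vector in turn by a standard normal vector therefore increases the expectation. With $b:=nc+n^2Gc$, for which $\|b\|\to0$, the Gaussian integral equals
\[
\det(I-n^2G^2)^{-1/2}\exp\Big(n\|u_0\|_2^2+\tfrac12n^2\|c\|^2+\tfrac12b'(I-n^2G^2)^{-1}b\Big)\to e^V .
\]

\emph{Conclusion.} Let $S\sim\cN(0,V)$, and let $\varphi$ be bounded and continuous. By the first step, $\E_{P_0}[\Lambda_n\varphi(S_n)]\to\E[e^{S-V/2}\varphi(S)]$. Since $e^V=\E[e^{2S-V}]$, the second step gives
\[
\limsup_n\E_{P_0}[(\Lambda_n-\varphi(S_n))^2]\le\E[(e^{S-V/2}-\varphi(S))^2].
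\]
Take $\varphi(x)=\min(e^{x-V/2},C)$, let $C\to\infty$, and use the tightness of $S_n$.
\end{proof}

\subsection{Kernels with a Bandwidth}

We return to the model $\cP$. Since $\|W\|\ge1$, the function $\Omega$ and its first column $\gamma$ are bounded in $L^1\cap L^\infty$, uniformly over $\cP$. Along a local sequence,
\[
\int\|\Omega_n-\Omega_0\|\dd x\le\int\|w\|^2\,\mathrm d|P_n-P_0|\to0,
\]
by the Cauchy--Schwarz inequality. So $\Omega_n\to\Omega_0$ in $L^1$ and $L^2$, and $\F\gamma_n\to\F\gamma_0$ uniformly. Because $s>m$, it follows that $M(\D)\gamma_n\to M(\D)\gamma_0$ in $L^2$. Hence $\sigma^2(P_n)\to\sigma^2$ and, for the DWAD, $\varkappa(P_n)\to\varkappa$. By Fatou's lemma, for any $R_n\to\infty$,
\begin{equation}\label{eq:Fatou}
\int_{\|\omega\|>R_n}\|\omega\|^{2s}|\F\gamma_{n,j}|^2\dd\nu\le A_j^2-\int_{\|\omega\|\le R_n}\|\omega\|^{2s}|\F\gamma_{n,j}|^2\dd\nu\le a_j^2+o(1).
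\end{equation}

Call a sequence of real matrix kernels $B(x,y)=B(y,x)'$ \emph{$h$-local} if its operator norm on $L^2(\R^d)$ is $O(1)$, and
\[
\sup_{x,y}\|B(x,y)\|\ls h^{-d},\qquad \sup_x\int\|B(x,y)\|^2\dd y\ls h^{-d}.
\]
Let $S(x,\omega)$ be Hermitian with $S(x,-\omega)=\overline{S(x,\omega)}$, and let each entry be a finite sum of products of a bounded function of $x$ and a square integrable function of $\omega$. Write $\check S$ for its inverse Fourier transform in $\omega$. We say that $B$ has \emph{symbol} $S$ if
\[
h^d\iint\big\|B(x,y)-h^{-d}\check S(x,(x-y)/h)\big\|^2\dd x\dd y\to0 .
\]
Both notions are preserved by linear combinations. For example, $h^{-d}H((x-y)/h)$ is $h$-local with symbol $kM$.

\begin{lem}\label{lem:local}
Let $h\to0$ and $n^2h^d\to\infty$, and let $B$ be $h$-local. Put $b(z_1,z_2):=w_1'B(x_1,x_2)w_2$ and $q:=n^{-1}h^{d/2}b$.
\begin{enumerate}[(a)]
\item Uniformly over $\cP$, $\|b\|_\op\ls1$, $\E[b^2|Z_1]\ls h^{-d}\|W_1\|^2$, and $\|b\|_4^4\ls h^{-3d}$. In particular, $q$ is diffuse under any $P_n\in\cP$.
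\item If $B$ has symbol $S$, then $n^2\|q\|_2^2\to\iint\tr(S\Omega_0S\Omega_0)\dd x\dd\nu$ along every local sequence.
\end{enumerate}
Both parts remain true if $w$ is replaced by $\tilde w:=w\mathbf 1(\|w\|\le\log n)$.
\end{lem}

\begin{proof}
(a) The map $a\mapsto f\,\E[a(Z)W|X=\cdot\,]$ from $L^2(P)$ to $L^2(\R^d)$ has norm at most $C_0^{1/2}$. This gives the first bound. The other two follow by integrating over $Z_2$ and using the moment bounds of Assumption \ref{A:model}. Thus $n\|q\|_2\ls1$, $n\|q\|_\op\ls h^{d/2}$, $n^2\|q\|_4^4\ls(n^2h^d)^{-1}$, and $n^3\|q\|_{2,4}^4\ls n^{-1}$.

(b) We have $n^2\|q\|_2^2=h^d\iint\tr[B(x,y)\Omega_n(y)B(x,y)'\Omega_n(x)]\dd x\dd y$. As $\Omega_n$ is bounded, this equals
\[
\iint\tr\big[\check S(x,u)\Omega_n(x-hu)\check S(x,u)'\Omega_n(x)\big]\dd x\dd u+o(1).
\]
Here $\sup_x\|\check S(x,u)\|$ is square integrable in $u$, and $\Omega_n(\cdot-hu)\to\Omega_0$ in $L^2$ for each $u$. Dominated convergence and Plancherel's theorem give the limit.

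Truncation replaces $\Omega_n$ by $\tilde\Omega_n:=f_n\E[\tilde W\tilde W'|X=\cdot\,]$, which is within $C_0/\log^2n$ of $\Omega_n$ in $L^1$ and $L^\infty$. The same argument therefore applies.
\end{proof}

\section{Proof of Theorem \ref{thm:LAN}}

We perturb $\gamma_0$ by overlapping bumps with random signs, chosen so that the perturbation has local spectral density $\Gamma$, and apply Theorem \ref{thm:mix}. Throughout, $h=h_n$, so that $h^{2s}=n^{-1}h^{-d/2}$.

\medskip\noindent\emph{Step 1: Reduction to simple parameters.} Call $\Gamma$ simple if it is a finite sum
\[
\Gamma(x,\omega)=\sum_l\alpha_l(x)^2\,\F\phi_l(\omega)\F\phi_l(\omega)^*,\qquad \alpha_l\in C_c(O),\quad \phi_l\in C_c^\infty(\R^d;\R^p),\quad \int\phi_l=0,
\]
and satisfies the $p$ integral constraints of $\cT$ strictly. Every $\Gamma$ allowed by $\cT$ is a limit of simple ones in the norm $\|(0,\Gamma)\|+\iint\|\omega\|^{2s}\|\Gamma\|$, for which $\Psi$ and $\langle t_k,\cdot\rangle$ are continuous. To see this, multiply $\Gamma$ by a constant slightly below one. Restrict it to a compact subset of $O\times\{\omega_1\ne0\}$ that is symmetric in $\omega$, and average it over small product cells. By the spectral theorem, the result is a finite sum of terms
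\[
\mathbf 1_E(x)\big[\mathbf 1_F(\omega)yy^*+\mathbf 1_F(-\omega)\overline{yy^*}\big],\qquad y\in\mathbb C^p,\quad F\subset\{\omega_1>0\}.
\]
Approximate $\mathbf 1_E$ by $\alpha^2$, and $\mathbf 1_F$ by $\chi^2$ with $\chi\in C_c^\infty(\{\omega_1>0\})$. Then $\F\phi(\omega):=\chi(\omega)y+\chi(-\omega)\bar y$ defines a real Schwartz function with integral zero. It is a limit in the Schwartz topology of compactly supported smooth functions with integral zero.

For the first-order direction, consider the Hilbert space of functions $\zeta:O\to\R^p$ with squared norm $\int\zeta'\Omega_0^{-1}\zeta$. It contains $\gamma_0=\Omega_0\mathsf e_1$, where $\mathsf e_j$ is the $j$th unit vector, and the inner product of $\zeta$ with $\gamma_0$ is $\int\zeta_1$. The element $2\Omega_0[M(\D)\gamma_0-\theta(P_0)\mathsf e_1]$ has norm $\sigma$ and is orthogonal to $\gamma_0$. The space $C_c^\infty(O;\R^p)$ is dense, so its intersection with the hyperplane $\gamma_0^\perp$ is dense in that hyperplane. Hence there is $\zeta\in C_c^\infty(O;\R^p)$ with
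\[
\int\zeta_1=0,\qquad\int\zeta'\Omega_0^{-1}\zeta=1,\qquad \sigma_\zeta:=2\int\zeta'M(\D)\gamma_0\ \text{ arbitrarily close to }\sigma .
\]
By a diagonal argument, it suffices to prove the theorem for finitely many $t$ with simple $\Gamma$, and with $\sigma$ replaced by $\sigma_\zeta$ in the limits in (a).

\medskip\noindent\emph{Step 2: Construction.} Let $\rho:=1/\log n$. For $\iota=(l,j)$ with $j\in\mathbb Z^d$, define
\[
\Delta_0:=n^{-1/2}\tau\zeta,\qquad \Delta_\iota(x):=h^s\rho^{d/2}\alpha_l(\rho hj)\,\phi_l(x/h-\rho j).
\]
Only $O((\rho h)^{-d})$ of these functions are nonzero. For large $n$ they are supported in a fixed compact subset of $O$, and each point lies in $O(\rho^{-d})$ supports. On that compact set, $\tilde\Omega_0^{-1}\to\Omega_0^{-1}$ uniformly. For every index, including zero, set
\[
u_\iota(z):=\tilde w'\tilde\Omega_0(x)^{-1}\Delta_\iota(x).
\]
Since $w\tilde w'=\tilde w\tilde w'$, we have $f_0\,\E_{P_0}[Wu_\iota|X=\cdot\,]=\Delta_\iota$. The first coordinate of this identity shows that $u_\iota$ has mean zero. Moreover, $\sum_\iota|u_\iota|\ls(n^{-1/2}+h^s\rho^{-d/2})\log n\to0$. So for large $n$, $\mathrm dP_\xi:=(1+u_\xi)\,\mathrm dP_0$ is a probability law that satisfies the moment bounds of $\cP$. Its first step is
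\[
\gamma_\xi=\gamma_0+\Delta_0+\Delta_\xi,\qquad\Delta_\xi:=\sum_{\iota\neq0}\xi_\iota\Delta_\iota .
\]

\medskip\noindent\emph{Step 3: Values of the functionals.} For every $r\ge0$ and all real coefficients $b_\iota$,
\begin{equation}\label{eq:Bessel}
\Big|\sum_{\iota\ne0}b_\iota\Delta_\iota\Big|_r^2\ls h^{2s-2r+d}\sum_{\iota\ne0}b_\iota^2 .
\end{equation}
For integer $r$, this follows from the bound on overlaps and the Cauchy--Schwarz inequality. For other $r$ it follows from H\"older's inequality.

Let $N$ be Hermitian with $N(-\omega)=\overline{N(\omega)}$ and $\|N(\omega)\|\ls\|\omega\|^{2r}$. For uniformly distributed signs,
\begin{equation}\label{eq:quad}
h^{-2s}\int\Delta_\xi'N(h\D)\Delta_\xi\dd x\to\iint\tr(N\Gamma)\dd x\dd\nu\qquad\text{in probability.}
\end{equation}
Indeed, the mean of the left side is $\sum_l\sum_j(\rho h)^d\alpha_l(\rho hj)^2\int(\F\phi_l)^*N\F\phi_l\dd\nu$, a Riemann sum for the right side. By \eqref{eq:Bessel}, the matrix of this quadratic form in $\xi$ has operator norm $O(h^d)$. Its variance is therefore $O((\rho h)^{-d}h^{2d})=o(1)$.

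By \eqref{eq:Bessel} and duality, $\int\Delta_\xi'a$ has variance $O(h^{2s+d})$ for $a$ bounded in $L^2$. This is $o(\epsilon_n^2)$, because $s<m+d/2$. In the same way, the inner product associated with $|\cdot|_s$ between $\Delta_{\xi,j}$ and $\gamma_{0,j}+\Delta_{0,j}$ has variance $O(h^d)$. Finally, adding $\Delta_0$ to $\gamma_0$ changes both $\theta$ and $\theta_k$ by $n^{-1/2}(\tau\sigma_\zeta+o(1))$.

Now apply \eqref{eq:quad} with $N=M$ and $N=kM$. This gives the last two limits in (a), in probability. With $N=\|\omega\|^{2s}\mathsf e_j\mathsf e_j'$, it gives
\[
|\gamma_{\xi,j}|_s^2\to|\gamma_{0,j}|_s^2+\iint\|\omega\|^{2s}\Gamma_{jj}\dd x\dd\nu<A_j^2 .
\]
So there are sets of signs, with probability tending to one, on which $P_\xi\in\cP$ and the limits in (a) hold uniformly. Let $\pi_{n,t}$ be the law of $P_\xi$ conditional on these sets. Conditioning changes the mixture likelihood ratio by $o(1)$ in $L^1(P_0^n)$.

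\medskip\noindent\emph{Step 4: Likelihood ratios.} The kernel $q$ of Theorem \ref{thm:mix} equals $n^{-1}h^{d/2}\tilde w_1'B(x_1,x_2)\tilde w_2$, where
\[
B(x,y):=h^{-2s-d}\,\tilde\Omega_0(x)^{-1}\sum_{\iota\ne0}\Delta_\iota(x)\Delta_\iota(y)'\,\tilde\Omega_0(y)^{-1}.
\]
This vanishes unless $x$ is in a fixed compact set and $\|x-y\|\ls h$. By Riemann approximation with mesh $\rho$, uniformly in $(x,y)$,
\[
h^{-2s}\sum_{\iota\ne0}\Delta_\iota(x)\Delta_\iota(y)'=\sum_l\alpha_l(x)^2\int\phi_l\Big(\frac{x-y}h+u\Big)\phi_l(u)'\dd u+o(1)=\check\Gamma\Big(x,\frac{x-y}h\Big)+o(1).
\]
Hence $B$ is $h$-local with symbol $\Omega_0^{-1}\Gamma\Omega_0^{-1}$. By Lemma \ref{lem:local}, $q$ is diffuse and $n\|u_0\|_2^2+n^2\|q\|_2^2/2\to\|t\|^2$. Theorem \ref{thm:mix} gives $\log\Lambda_n(t)=S_n(t)-\|t\|^2/2+o_P(1)$. Lemmas \ref{lem:U} and \ref{lem:local} also apply to linear combinations, so $\sum_ib_iS_n(t_i)\rightsquigarrow\cN(0,\|\sum_ib_it_i\|^2)$. This proves (b). \qed

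\section{Proof of Theorem \ref{thm:conv}}

We use the characteristic function argument of \citet[Section 2.3]{BKRW}. Let $\chi$ be the characteristic function of $\mathcal L$, and fix $t_1,t_2\in\cT$. The set $\cT$ is convex and contains zero. We may therefore apply Theorem \ref{thm:LAN} to the points $t=b_1t_1+b_2t_2$ with rational $b_1,b_2\ge0$ and $b_1+b_2\le1$.

Along a subsequence, $(T_n-\theta_k(P_0))/\epsilon_n$ converges in law under $P_0$, jointly with the likelihood ratios, to a variable $T$. Every selection from the supports of $\pi_{n,t}$ is a local sequence. So the limit law of the same statistic under the mixture is $\mathcal L$ shifted by $\langle t_k,t\rangle$. Le Cam's third lemma gives
\[
\E\exp\big(\ii uT+\G(t)-\|t\|^2/2\big)=\exp(\ii u\langle t_k,t\rangle)\chi(u),\qquad u\in\R .
\]
Both sides extend to entire functions of $(b_1,b_2)$, so they agree for complex $(b_1,b_2)$. For $g$ in the real span of $t_1$ and $t_2$, take $t=-\ii ug$. Then
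\[
\E\exp\big(\ii u[T-\G(g)]\big)=\chi(u)\exp\big(u^2[\langle t_k,g\rangle-\|g\|^2/2]\big).
\]
Thus the right side is a characteristic function.

Any $g=(\tau,\Gamma)\in\mathcal H$ with $\Gamma$ bounded and compactly supported in $O\times\R^d$ lies in such a span: use small multiples of $(\tau,\Gamma_+)$ and $(0,\Gamma_-)$, where $\Gamma_\pm$ are the positive and negative parts of $\Gamma$. These $g$ are dense in $\mathcal H$. Letting $g\to t_k$, L\'evy's continuity theorem shows that $\chi(u)\exp(u^2V_k/2)$ is a characteristic function. \qed

\section{Proof of Theorem \ref{thm:LAM}}

We use the following form of the minimax theorem \citep{St}. Suppose that an experiment is dominated, the action space is compact and metrizable, and the loss is bounded and continuous in the action. Then the minimax risk over randomized rules is attained, and it equals the supremum of the Bayes risks of finitely supported priors.

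\medskip\noindent\textbf{Lower bound.} Take a prior with weights $p_i$ on finitely many $t_i\in\cT$. By Theorem \ref{thm:LAN}(a) and the uniform continuity of $\ell$, for each $\delta>0$ the maximal risk of any estimator is at least
\[
\E_{P_0}\Big[\min_{y\in[-\infty,\infty]}\sum_ip_i\Lambda_n(t_i)\,\ell(y-\Psi(t_i))\Big]-o(1).
\]
The integrand is a nonnegative continuous function of the likelihood ratios. By Theorem \ref{thm:LAN}(b), the lower limit is at least the Bayes risk in the limit experiment. Now take the supremum over priors.

\medskip\noindent\textbf{Upper bound.} We measure the energy of $\gamma$ in finitely many cells of location and frequency, and estimate these energies by U-statistics. After a little noise is added, the estimates mimic a finite-dimensional part of the limit experiment, and we apply the minimax rule of that part. Fix $\eta>0$ and let $h=h_n$. It suffices to construct $T_n$ whose risk has upper limit at most $\mathsf R(\ell)+o_\eta(1)$ along every local sequence, where $o_\eta(1)$ does not depend on the sequence and vanishes as $\eta\to0$.

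\medskip\noindent\emph{Step 1: Cell energies.} Take $R>1$ and a compact set $E\subset O$. Partition $E$ into cells $E_1,E_2,\dots$, and $\{1/R\le\|\omega\|\le R,\ \omega_1>0\}$ into cells $F_1,F_2,\dots$, finitely many and all of positive measure. Let $E_0:=\R^d\setminus E$, let $\Pi_l:=\mathbf 1_{F_l}(h\D)$, and let $M_l$ be the average of $M$ over $F_l$. With $k_R:=\mathbf 1(\|\omega\|<1/R)$, define
\[
G_{il}(P):=h^{-2s}\int_{E_i}(\Pi_l\gamma)(\Pi_l\gamma)^*\dd x\succeq0,\qquad
\vartheta(P):=\frac{\theta_{k_R}(P)}{\epsilon_n}+2\sum_l\tr(M_lG_{0l}(P)).
\]
Let $G$ be the array of the $G_{il}$ with $i\ge1$. By Plancherel's theorem,
\begin{equation}\label{eq:Planch}
\sum_{i\ge0}G_{il}=h^{-2s}\int_{h\omega\in F_l}\F\gamma(\F\gamma)^*\dd\nu .
\end{equation}
Hence $\sum_{i,l}\tr G_{il}\le CR^{2s}$ and
\begin{equation}\label{eq:approx}
\Big|\frac{\theta(P)}{\epsilon_n}-\vartheta(P)-2\sum_{i\ge1,l}\tr(M_lG_{il}(P))\Big|\le CR^{m-2s}+CR^{2s}\max_l\sup_{F_l}\|M-M_l\|,
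\end{equation}
where $C$ depends only on $M$ and $\cP$. The first term bounds the contribution of $\|h\omega\|>R$.

\medskip\noindent\emph{Step 2: Their estimates.} For a constant Hermitian matrix $S$, let $B$ be the kernel of $\Pi_l\mathbf 1_{E_i}S\,\Pi_l$ plus its complex conjugate. Then
\[
\binom n2^{-1}h^{-2s}\sum_{a<b}W_a'B(X_a,X_b)W_b=\frac{2n}{n-1}\sum_{a<b}q(Z_a,Z_b),
\]
with $q$ as in Lemma \ref{lem:local}. This statistic is unbiased for $2\tr(SG_{il})$ and linear in $S$, so it defines a Hermitian matrix $\widehat G_{il}$. Together with \eqref{eq:est} for the kernel $k_R$, we obtain an unbiased estimator $(\widehat\vartheta,\widehat G)$ of $(\vartheta,G)$.

The operator $\Pi_l$ is an orthogonal projection with kernel $h^{-d}\varphi((x-y)/h)$, where $\varphi:=\F^{-1}\mathbf 1_{F_l}\in L^2$. It follows that $B$ is $h$-local. Moreover, $\Pi_l\mathbf 1_{E_i}\Pi_l-\mathbf 1_{E_i}\Pi_l=(\Pi_l\mathbf 1_{E_i}-\mathbf 1_{E_i}\Pi_l)\Pi_l$. Its squared Hilbert--Schmidt norm is at most
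\[
h^{-d}\int|\varphi(u)|^2\,\mathrm{Leb}\big(E_i\triangle(E_i+hu)\big)\dd u=o(h^{-d}),
\]
also for $i=0$. So $B$ has symbol $\mathbf 1_{E_i}(x)[S\mathbf 1_{F_l}(\omega)+\bar S\mathbf 1_{F_l}(-\omega)]$. The linear Hoeffding term of $\widehat G_{il}$ has variance $O(n^{-1}h^{-4s}\|\Pi_l\gamma\|_{L^2}^2)=O(h^{d/2})$ and is negligible.

The symbols of different cells have disjoint supports, which are also disjoint from the support of $k_R$. Apply Lemmas \ref{lem:U} and \ref{lem:local} to linear combinations, treating the linear term of $\widehat\vartheta$ as in the proof of Lemma \ref{lem:CLT}. Along every local sequence,
\begin{equation}\label{eq:joint}
(\widehat\vartheta-\vartheta(P_n),\ \widehat G-G(P_n))\rightsquigarrow\cN(0,\bar\sigma^2+v)\otimes\cN(0,\Sigma).
\end{equation}
Here $0\le v\le CR^{-d-2m}+CR^{d+2m}\int_{E_0}\|\Omega_0\|^2$. Relative to the trace inner product on Hermitian arrays, $\Sigma$ has the quadratic form
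\[
\Sigma(S)=\sum_{i\ge1,l}\nu(F_l)\int_{E_i}\tr(S_{il}\Omega_0S_{il}\Omega_0)\dd x .
\]
Choose $R$, and then $E$, so that $v\le\eta^2$ and $CR^{m-2s}\le\eta$.

\medskip\noindent\emph{Step 3: Embedding in the limit experiment.} Let $\eta_1\in(0,1)$ and $\mu_{il}:=\mathrm{Leb}(E_i)\nu(F_l)$. For a Hermitian array $G$, let $\Gamma_G$ equal $(1-\eta_1)G_{il}/\mu_{il}$ on $E_i\times F_l$, the conjugate matrix on $E_i\times(-F_l)$, and zero elsewhere. Then
\[
\mathcal I(G):=\|(0,\Gamma_G)\|^2=(1-\eta_1)^2\sum_{i\ge1,l}\frac{\nu(F_l)}{\mu_{il}^2}\int_{E_i}\tr(G_{il}\Omega_0^{-1}G_{il}\Omega_0^{-1})\dd x
\]
and $\Psi(0,\Gamma_G)=2(1-\eta_1)\sum_{i\ge1,l}\tr(M_lG_{il})$. Choose $\eta_1$ small, and then the cells of small enough diameter. The following then hold.
\begin{enumerate}[(i)]
\item $|\theta(P)/\epsilon_n-\vartheta(P)-\Psi(0,\Gamma_{G(P)})|\le3\eta$ on $\cP$. This follows from \eqref{eq:approx}.
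\item Along every local sequence, $(0,\Gamma_{G(P_n)})\in\cT$ for large $n$. This follows from \eqref{eq:Planch} and \eqref{eq:Fatou}, because the factor $1-\eta_1$ absorbs the variation of $\|\omega\|^{2s}$ within cells and the $o(1)$ term.
\item $\mathcal I^{-1}-\Sigma$ is positive definite. If $\Omega_0$ were constant on each cell, we would have $\mathcal I^{-1}=(1-\eta_1)^{-2}\Sigma$. In general, $\tr(S\Omega S\Omega)$ is increasing in $\Omega\succeq0$ and homogeneous of degree two. Since $\Omega_0$ is continuous and positive definite on $E$, both forms are within a factor arbitrarily close to one of their versions with $\Omega_0$ frozen on each cell.
\end{enumerate}

\medskip\noindent\emph{Step 4: The estimator.} Let $N_0\sim\cN(0,\eta^2)$ and $N_1\sim\cN(0,\mathcal I^{-1}-\Sigma)$ be independent of each other and of the data. Adding nondegenerate Gaussian noise turns the weak convergence in \eqref{eq:joint} into convergence in total variation. The limit law of the errors of $(\widehat\vartheta+N_0,\widehat G+N_1)$ is $\cN(0,\bar\sigma^2+v+\eta^2)\otimes\cN(0,\mathcal I^{-1})$.

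Suppose that $\bar\sigma>0$. Consider the part of the limit experiment indexed by the points $(\vartheta/\bar\sigma,\Gamma_G)\in\cT$. By sufficiency, it is equivalent to observing $(\vartheta,G)$ with error $\cN(0,\bar\sigma^2)\otimes\cN(0,\mathcal I^{-1})$. So it has a rule $\mathsf d$ that estimates $\vartheta+\Psi(0,\Gamma_G)$ with maximal risk at most $\mathsf R(\ell)$. Set $T_n:=\epsilon_n\mathsf d(\widehat\vartheta+N_0,\widehat G+N_1)$. The two error laws differ in one coordinate only, and their total variation distance is $O(\eta^2)$. By (i), (ii), and the uniform continuity of $\ell$, the upper limit of the risk of $T_n$ is at most $\mathsf R(\ell)+o_\eta(1)$.

If $\bar\sigma=0$, let $\mathsf d$ be the corresponding rule for the points $(0,\Gamma_G)\in\cT$, and set $T_n:=\epsilon_n[\widehat\vartheta+\mathsf d(\widehat G+N_1)]$. The error of $\widehat\vartheta$ has a centered normal limit with variance at most $\eta^2$, so the same conclusion holds. \qed

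\section{Proof of Theorem \ref{thm:CI}}

For the lower bound, we exhibit two points of $\cT$ at distance $z$ whose targets differ by $\EL^\star(z)$. For the upper bound, we bound the bias and apply Lemma \ref{lem:var} conditionally on the pilot sample.

\medskip\noindent\emph{The least favorable pair.} Put $b:=\lambda^{2s-1}$, $g_b(\omega):=(|\vv'\omega|-b\|\omega\|^{2s})_+$, and $V(b):=\bar\sigma^2+4\varkappa\int g_b^2\dd\nu$. By scaling, $\int g_b^2\dd\nu=c_\star\lambda^{-d-2}$. So $\EL^\star(z)$ is the minimum of $4a_1a_2b+z\sqrt{V(b)}$. Since $\varkappa>0$, the minimum is attained at some $b\in(0,\infty)$. Fix this $b$, and write $V:=V(b)$. The first-order condition is
\begin{equation}\label{eq:FOC}
\frac{z\varkappa}{\sqrt V}\int\|\omega\|^{2s}g_b\dd\nu=a_1a_2 .
\end{equation}
Define $t_\pm:=(\pm z\bar\sigma/(2\sqrt V),\Gamma_\pm)$, where
\[
\Gamma_\pm(x,\omega):=\frac z{\sqrt V}\det\Omega_0(x)\,g_b(\omega)
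\begin{pmatrix}a_1/a_2&\pm\ii\sgn(\vv'\omega)\\ \mp\ii\sgn(\vv'\omega)&a_2/a_1\end{pmatrix}.
\]
These matrices are positive semidefinite. They have finite norm in $\mathcal H$, because $\|(\det\Omega_0)\Omega_0^{-1}\|=\|\Omega_0\|$ is square integrable. By \eqref{eq:FOC}, $\iint\|\omega\|^{2s}(\Gamma_\pm)_{jj}=a_j^2$. Thus $t_\pm\in\cT$.

Let $k:=k_\star(\lambda\,\cdot)$, so that $kM=\ii\sgn(\vv'\omega)g_bJ$ and $V_k=V$. By \eqref{eq:sympl}, $t_+-t_-=zt_k/\sqrt V$, and hence $\|t_+-t_-\|=z$. Using $|\vv'\omega|g_b=g_b^2+b\|\omega\|^{2s}g_b$ and \eqref{eq:FOC},
\[
\Psi(t_+)-\Psi(t_-)=\frac z{\sqrt V}\Big[\bar\sigma^2+4\varkappa\int|\vv'\omega|g_b\dd\nu\Big]=z\sqrt V+4a_1a_2b=\EL^\star(z).
\]

\medskip\noindent\emph{Part (a).} Construct $t_\pm$ with some $z'\in(0,z)$ in place of $z$, and fix $\eta>0$. Consider the test that rejects when $\widehat c_n>\theta(P_0)+\epsilon_n(\Psi(t_-)+\eta)$. By Theorem \ref{thm:LAN}(a), its asymptotic level under the mixture $\pi_{n,t_-}$ is at most $\alpha$. By Theorem \ref{thm:LAN}(b) and the Neyman--Pearson lemma, its asymptotic power under $\pi_{n,t_+}$ is at most $\Phi(z'-z_{1-\alpha})<\beta$. So for large $n$, some $P_n$ in the support of $\pi_{n,t_+}$ satisfies
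\[
P_n^n\big[\theta(P_n)-\widehat c_n<\epsilon_n(\EL^\star(z')-2\eta)\big]<\beta .
\]
Hence $\EL_\beta(\widehat c)\ge\EL^\star(z')-2\eta$. The function $\EL^\star$ is concave, and so continuous, on $(0,\infty)$. Let $\eta\downarrow0$ and $z'\uparrow z$.

\medskip\noindent\emph{Honesty.} The empirical Fourier transform in $\widehat a_j$ is unbiased for $\F\gamma_j$, with variance at most $C_0/n_1$. The integral in $\widehat a_j^2$ therefore differs from its population value by $O_P((\log n)^{s+d/2}n_1^{-1/2})=o_P(1/\log n)$, uniformly over $\cP$. So, with probability tending to one uniformly over $\cP$,
\[
\widehat a_j^2\ge\int_{\|\omega\|>\log n}\|\omega\|^{2s}|\F\gamma_j|^2\dd\nu,\qquad j=1,2 .
\]
Let $\E_1$ and $\V_1$ denote moments given the pilot sample. Since $|1-k_\star(h\omega)|\,|\vv'\omega|\le h^{2s-1}\|\omega\|^{2s}$, on this event
\begin{equation}\label{eq:bias}
|\E_1[\widehat\theta]-\theta(P)|\le2\widehat h^{2s-1}\int_{\|\omega\|>\log n}\|\omega\|^{2s}|\F f||\F e|\dd\nu\le2\widehat a_1\widehat a_2\widehat h^{2s-1}.
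\end{equation}
Every sequence $h\in[h_n/\log n,\ h_n\log n]$ satisfies $h\log n\to0$ and $n^2h^d\to\infty$. Lemma \ref{lem:var} holds for arbitrary sequences, so it holds uniformly over these bandwidths and over $\cP_c$. Thus $(\widehat\theta-\E_1[\widehat\theta])/\V_1[\widehat\theta]^{1/2}\rightsquigarrow\cN(0,1)$ and $\widehat V_\SB/\V_1[\widehat\theta]\to1$ in probability, uniformly over $\cP_c$. With \eqref{eq:bias}, this proves honesty.

\medskip\noindent\emph{Part (b).} Take a local sequence. It lies in some $\cP_c$ for large $n$. Lemma \ref{lem:var}, applied to the pilot sample, gives $\widehat\sigma^2/\sigma^2\to1$ and $\widehat\varkappa/\varkappa\to1$ in probability. By \eqref{eq:Fatou}, $\widehat a_j\le a_j+o_P(1)$. The estimated criterion at $\widehat\lambda$ is at most its value at the minimizer in \eqref{eq:bound}, and so is at most $\EL^\star(z)+o_P(1)$. The variance formula of Lemma \ref{lem:var} now gives
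\begin{equation}\label{eq:crit}
4\widehat a_1\widehat a_2\widehat h^{2s-1}+z\V_1[\widehat\theta]^{1/2}\le\epsilon_n\big(\EL^\star(z)+o_P(1)\big).
\end{equation}
By \eqref{eq:bias} and asymptotic normality, for each $\eta>0$ the inequality
\[
\theta(P_n)-\widehat c_\SB\le4\widehat a_1\widehat a_2\widehat h^{2s-1}+(z+\eta)\V_1[\widehat\theta]^{1/2}
\]
holds with probability at least $\Phi(z_\beta+\eta)-o(1)$, which exceeds $\beta$ in the limit. Hence $\EL_\beta(\widehat c_\SB)\le(1+\eta/z)\EL^\star(z)$. Let $\eta\downarrow0$ and use part (a). \qed

\section{Proofs of Lemmas \ref{lem:CLT} and \ref{lem:var}}\label{app:aux}

Let $\mu(z):=\E[U_{12}|Z_1=z]=w'k(h\D)M(\D)\gamma(x)$. The linear Hoeffding term of $\widehat\theta$ is $n^{-1}\sum_iL_i$, with $L_i:=2(\mu(Z_i)-\E[\widehat\theta])$. The function $k(h\D)M(\D)\gamma$ is bounded in the Sobolev space of order $s-m>0$, and hence in $L^2\cap L^r$ for some $r\in(2,4]$. Therefore, uniformly over $\cP$,
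\begin{equation}\label{eq:lin}
\E|\mu(Z)|^r\ls1,\qquad\E[\|W\|^2\mu(Z)^2]\ls1,\qquad\V[L_1]-\sigma^2(P)\to0 .
\end{equation}
For the last claim, note that $\F\gamma$ is uniformly bounded, so that for every $R$,
\[
\int\|(1-k(h\D))M(\D)\gamma\|^2\dd x\ls\int_{\|\omega\|\le R}|1-k(h\omega)|^2\|\omega\|^{2m}\dd\nu+R^{2m-2s}.
\]
Let $h\to0$ and then $R\to\infty$.

\medskip\noindent\emph{Proof of Lemma \ref{lem:CLT}.} The kernel $h^mU_{12}$ has the form in Lemma \ref{lem:local}, with symbol $kM$. With $q$ as in that lemma, the quadratic term of $\widehat\theta/\epsilon_n$ is $\frac{2n}{n-1}\sum_{i<j}q^\circ(Z_i,Z_j)$. Apply Lemma \ref{lem:U}, using \eqref{eq:lin} and $\sigma^2(P_n)/(n\epsilon_n^2)\to\bar\sigma^2$. \qed

\medskip\noindent\emph{Proof of Lemma \ref{lem:var}.} Resetting $k$ on a shrinking ball changes $H$ by $o(1)$ in $L^2\cap L^\infty$ and does not increase $|1-k|$. It therefore affects none of the arguments below. We have
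\[
h^{d+2}\E[U_{12}^2]=\int\partial_\vv K(u)^2\int\big[\Omega_{22}(x)f(x-hu)+f(x)\Omega_{22}(x-hu)-2e(x)e(x-hu)\big]\dd x\dd u .
\]
The functions $\Omega_{22}$, $f$, $e$, $\nabla f$, and $\nabla e$ are bounded in $L^2$ over $\cP$. So the inner integral is $2\varkappa(P_n)+O(\min(1,h\|u\|))$, and $h^{d+2}\E[U_{12}^2]=2c_k\varkappa(P_n)+o(1)$. With \eqref{eq:lin}, this gives the variance formula. In particular, $n\V[\widehat\theta]$ has exact order $1+(nh^{d+2})^{-1}$. Asymptotic normality follows from Lemmas \ref{lem:U} and \ref{lem:local}(a). The latter also gives
\[
\V[\widehat\Delta]\ls h^{2d+4}\big(n^{-1}\|U\|_{2,4}^4+n^{-2}\|U\|_4^4\big)\ls n^{-1}+(n^2h^d)^{-1}\to0 .
\]

Let $\bar T$ be the average of $U_{ij}U_{il}$ over distinct $i,j,l$. Expanding the square in $\widehat V_\AL$ gives
\[
\widehat V_\SB=\binom n2^{-1}h^{-d-2}\widehat\Delta+\frac4n\Big(\frac{n-2}{n-1}\bar T-\widehat\theta^2\Big).
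\]
Here $4(\E[\bar T]-\E[\widehat\theta]^2)=\V[L_1]$. Also, $\widehat\theta^2-\E[\widehat\theta]^2=O_P(\V[\widehat\theta]^{1/2}+\V[\widehat\theta])=o_P(n\V[\widehat\theta])$. It remains to treat $\bar T$.

The conditional expectation of $U_{12}U_{13}$ given $Z_1$ is $\mu(Z_1)^2$, whose sample average obeys the weak law of large numbers by \eqref{eq:lin}. By Lemma \ref{lem:local}(a) and \eqref{eq:lin}, the other conditional expectations have $L^2$ norms of the following orders:
\begin{align*}
\text{given }Z_2&:\ \|U\|_\op\|\mu\|_2\ls h^{-1}, &\text{given }(Z_1,Z_2)&:\ h^{-d/2-1},\\
\text{given }(Z_2,Z_3)&:\ \|U\|_\op\|U\|_2\ls h^{-d/2-2}, &\text{given }(Z_1,Z_2,Z_3)&:\ h^{-d-2}.
\end{align*}
The Hoeffding decomposition of $\bar T$ therefore gives
\[
\bar T-\E[\bar T]=o_P(1)+O_P\big(n^{-1/2}h^{-1}+n^{-1}h^{-d/2-2}+n^{-3/2}h^{-d-2}\big)=o_P\big(1+(nh^{d+2})^{-1}\big).
\]
Hence $\widehat V_\SB/\V[\widehat\theta]\to1$ in probability. \qed

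\end{document}
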